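# Layer Collapse in Pruning at Initialization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning a Neural Network (NN) before training saves memory and computation, but a deep network may lose an entire layer in the process. Hayou et al. (2021) quantified this risk for sensitivity-based pruning. In the mean-field approximation, they showed that a network of depth $L$ initialized in the ordered phase loses a layer at expected sparsity $\mathcal O(\log L/L)$, whereas a network initialized on the Edge of Chaos is well-conditioned. We give a short proof of their theorem for fully connected and convolutional networks. An elementary tail-sum inequality replaces their analysis of order statistics, and improves the rate to the optimal $\mathcal O(1/L)$.

## 1 Introduction

Large NNs contain many weights that can be deleted at little cost in accuracy. Classical pruning methods find these weights after training (LeCun et al., 1990). SNIP (Lee et al., 2019) does so at initialization, by ranking the weights $w$ according to $|w\,\partial\mathcal L/\partial w|$, where $\mathcal L$ is the loss. This is known as Sensitivity-Based Pruning (SBP).

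Since all layers compete in one ranking, a layer with small gradients can disappear. Lee et al. (2020) related this failure to signal propagation, and Tanaka et al. (2020) studied it under the name of layer collapse. Using the mean-field theory of deep NNs (Poole et al., 2016; Schoenholz et al., 2017; Xiao et al., 2018), Hayou et al. (2021, Theorem 1) bounded the sparsity $s_{cr}$ at which it first occurs. For depth $L$ and width $N$, they showed that the ordered phase is ill-conditioned and that

$$
\mathbb E[s_{cr}]\le \frac1L\left(1+\frac{\log(\kappa LN^2)}{\kappa}\right)+\mathcal O\left(\frac1{\kappa^2\sqrt{LN^2}}\right),\tag{1}
$$

where $\kappa$ measures the distance to the Edge of Chaos (EOC). On the EOC, the network is well-conditioned.

Theirs is the only proof of (1) that we know. It conditions on simultaneous bounds for the gradients, applies a Berry–Esseen estimate to an order statistic, and then expands an implicit equation between Gaussian quantiles. We instead count the weights that rank below the best weight of the first layer. This has three outcomes:

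- We obtain (1) from linearity of expectation, Jensen's inequality and a tail sum. One argument covers FeedForward NNs (FFNN) and Convolutional NNs (CNN) at every depth and width, and it removes the factor $\log L$.
- On the EOC, the original proof appeals to the constancy of the gradient variance. We also control the cross terms between different inputs and positions.
- The original proof uses a degeneracy approximation, and states without proof that it can be avoided. We prove this as a supplement.

Proofs are in the appendices. Appendix C.1 contains the whole argument for (1). No lemma of Hayou et al. (2021) is used.

## 2 Sensitivity Pruning for FFNN/CNN

### 2.1 Setup and notations

Fix a batch $\mathcal D$ of inputs with bounded entries. A *site* is a pair $a=(x,\alpha)$ of an input $x\in\mathcal D$ and a position $\alpha$ on a finite cycle. There are $p$ sites, and $a+\beta$ means $(x,\alpha+\beta)$. A CNN with $n_l$ channels in layer $l$ is given by

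$$
y^l_{i,a}=\sum_{j=1}^{n_{l-1}}\sum_{\beta=-k}^{k}W^l_{ij\beta}\,z^{l-1}_{j,a+\beta}+B^l_i,\qquad 1\le l\le L,
$$

where $z^0_{j,(x,\alpha)}=x_{j,\alpha}$ and $z^l=\phi(y^l)$. A FFNN is the case of one position and $k=0$. The activation $\phi$ is non-affine and locally Lipschitz, and $\phi'$ grows at most polynomially. The parameters are independent, with $W^l_{ij\beta}\sim\mathcal N(0,\sigma_w^2/v_l)$, $v_l=(2k+1)n_{l-1}$, and $B^l_i\sim\mathcal N(0,\sigma_b^2)$.

Layer $l$ has $M_l=n_lv_l=\zeta_lN^2$ weights, where $N\ge1$ and $0<\zeta_-\le\zeta_l\le\zeta_+$. Put $\Lambda=\zeta_+/\zeta_-$. Each layer holds a fraction between $1/(\Lambda L)$ and $\Lambda/L$ of all weights.

For matrices indexed by sites, $\circ$ is the entrywise product, $\langle U,V\rangle=\sum_{a,b}U_{ab}V_{ab}$, and

$$
(\Pi U)_{ab}=\frac1{2k+1}\sum_{\beta=-k}^kU_{a+\beta,b+\beta}.
$$

The operator $\Pi$ is self-adjoint, and preserves both the trace and the sum of all entries. Functions and inequalities are applied to matrices entrywise.

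### 2.2 Sensitivity-Based Pruning (SBP)

The *score* of a weight is $S_w=(w\,\partial\mathcal L/\partial w)^2$. At sparsity $s$, SBP keeps the weights whose score is at least the $k_s$-th largest, where $k_s=(1-s)\sum_lM_l$. The critical sparsity $s_{cr}$ is the least $s$ at which some layer is empty. Let $m_l$ be the expected score of the first weight in layer $l$. We assume $0<m_l<\infty$.

**Definition 1 (Conditioning).** The NN is *well-conditioned* if the ratios $m_l/m_L$, $1\le l\le L$, lie between two positive constants independent of $l$ and $L$. Otherwise it is *ill-conditioned*.

Like the original theorem, our results concern the mean-field model. We spell out its approximations in the form in which they are used. Write $g^l_{i,a}=\partial\mathcal L/\partial y^l_{i,a}$, and regard $y^l_i,z^l_i,g^l_i$ as vectors indexed by sites.

**Approximation 1 (Mean field).** The channels of a layer are identically distributed, and $y^l_i$ is a centred Gaussian vector with covariance

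$$
Q^l_{ab}=\sigma_b^2+\frac{\sigma_w^2}{v_l}\sum_{j,\beta}\mathbb E\big[z^{l-1}_{j,a+\beta}z^{l-1}_{j,b+\beta}\big].\tag{2}
$$

We write $c^l$ for the correlation matrix of $y^l_i$, and set

$$
R^l=n_l\,\mathbb E[g^l_i(g^l_i)^\top],\qquad r_l=\sum_{a,b}R^l_{ab}.
$$

**Approximation 2 (Gradient independence).** Back-propagation uses an independent copy of the weights. At infinite width this takes the following form. For $w=W^l_{ij\beta}$, the variables $w,z^{l-1}_j,g^l_i$ are independent. For $l<L$, we have $g^l_{i,a}=\phi'(y^l_{i,a})u^l_{i,a}$, where $u^l_i$ is centred Gaussian with covariance $\sigma_w^2\Pi R^{l+1}/n_l$, and $w,z^{l-1}_j,y^l_i,u^l_i$ are independent.

Nothing is assumed about the dependence between the scores of different weights.

**Edge of Chaos (EOC).** Let $q>0$ be the limiting variance, so that $q=\sigma_b^2+\sigma_w^2\mathbb E[\phi(\sqrt qZ)^2]$ for $Z\sim\mathcal N(0,1)$. For a centred Gaussian pair $(U,V)$ with variances $q$ and correlation $c$, let

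$$
f(c)=\frac{\sigma_b^2+\sigma_w^2\mathbb E[\phi(U)\phi(V)]}{q},\qquad \chi=f'(1)=\sigma_w^2\mathbb E[\phi'(\sqrt qZ)^2].
$$

The ordered phase is $\chi<1$ and the EOC is $\chi=1$. We put $\kappa=|\log\chi|/8$.

**Approximation 3 (Degeneracy).** The variances are at their limit, $Q^l_{aa}=q$. In the ordered phase the correlations are too, $c^l_{ab}=1$.

Hayou et al. (2021) impose both parts in the ordered phase. The first part also underlies the recursion $c^{l+1}=f(c^l)$ through which they define the EOC. Section 2.3 removes both.

**Non-degeneracy.** For independent standard Gaussian variables $Z_1,\dots,Z_4$, let

$$
X=Z_1^2Z_2^2\,\frac{\phi'(\sqrt qZ_3)^2}{\mathbb E[\phi'(\sqrt qZ)^2]}\,\frac{\phi(\sqrt qZ_4)^2}{\mathbb E[\phi(\sqrt qZ)^2]},\qquad H=\mathbb E[\log^+(1/X)].
$$

For the sparsity bound we require $H<\infty$. This follows from the anti-concentration assumption made inside the original proof, and (1) is false without some such condition.

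On the EOC we take the batch to be *generic*: its entries are nonzero, and $c^l_{ab}<1$ for $a\ne b$ and all large $l$. We also require that the output gradients do not cancel over the batch:

$$
r_L\ge\rho\operatorname{tr}R^L\quad\text{for some }\rho>0\text{ and all large }L.\tag{NC}
$$

Condition (NC) is automatic for one site, and it is necessary for the conclusion on the EOC. Appendix A discusses these conditions.

**Theorem 1 (Initialization and layer collapse).** *Consider a FFNN or CNN under Approximations 1–3.*

*(a) If $\chi<1$, the NN is ill-conditioned. If also $H<\infty$, there is a constant $K$ such that, for all $L$ and $N$,*

$$
\mathbb E[s_{cr}]\le\frac1L\left(1+\frac{\log(KN^2)}{4\kappa}\right)\le\frac1L\left(1+\frac{\log(\kappa LN^2)}{\kappa}\right)+\frac{K^{1/4}}{\kappa^2L^2N^{3/2}}.\tag{3}
$$

*In particular, (1) holds. If every layer has $N^2$ weights, one can take $K=2e^H/\sqrt\chi$.*

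*(b) If $\chi=1$ and the batch is generic, the NN is well-conditioned if and only if (NC) holds. Here $\kappa=0$ and the bound (1) is void.*

Since $s_{cr}\ge1/(\Lambda L)$, the order $1/L$ is optimal at fixed width.

The idea behind (3) is that log-scores rise by $8\kappa$ per layer. A weight in layer $l$ can therefore rank below the best weight of layer 1 only if one of the two deviates by $4\kappa(l-1)$ on the logarithmic scale. Summing the probabilities of these deviations over $l$ gives two logarithmic moments, and neither depends on $L$. The pruning threshold never has to be located.

### 2.3 Removing the Degeneracy Approximation

Approximation 3 idealizes the exponential convergence of the variances found in mean-field theory (Schoenholz et al., 2017; Xiao et al., 2018). That convergence is already enough.

**Proposition 1 (No degeneracy).** *Suppose that $\phi'$ is bounded and piecewise Lipschitz with finitely many pieces, and that (NC) holds. Replace Approximation 3 by the condition $|Q^l_{aa}-q|\le Ce^{-\gamma l}$ for some $C,\gamma>0$. Then Theorem 1 remains true, with a different constant $K$.*

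## 3 Conclusion

Layer collapse in the ordered phase follows from the geometric growth of the scores and two logarithmic moments. This gives the theorem of Hayou et al. (2021) by a short argument, with the exact order in the depth. We have not addressed finite-width corrections to the mean-field model.

## A Discussion about the Assumptions

**The condition $H<\infty$.** The original proof assumes that $\mathbb P(\chi^{(l-L)/2}|\partial\mathcal L/\partial w|<t)\le\lambda t$ for small $t$. This makes $\log^+(1/|\partial\mathcal L/\partial w|)$ integrable, and $\log^+(1/|w|)$ is integrable because $w$ is Gaussian. Since $S_w/m_l$ has the law of $X$ for $1<l<L$ (Appendix C.1), their assumption implies ours.

Ours can also be checked directly. It holds whenever $\log|\phi|$ and $\log|\phi'|$ are integrable against $\mathcal N(0,q)$, as they are for tanh, ELU and leaky ReLU.

For ReLU, both their assumption and ours fail, and so does (1). Indeed $\mathbb P(X=0)=3/4$, and SBP removes nothing until $s$ reaches the fraction of zero scores. Hence $\mathbb E[s_{cr}]\ge\frac34(1-2/L)$ at constant width.

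**The conditions on the EOC.** Nonzero entries prevent the first weight from reading a coordinate that vanishes on the batch. Repeated inputs can be merged by adding their gradients.

Condition (NC) holds for the squared loss with bounded targets $t=(t_a)$. In that case $R^L$ is proportional to $Q^L+tt^\top$, and $Q^L_{ab}\to q$ by Appendix Lemma 2 below. It fails for $\mathcal L=\sum_i(y^L_{i,a}-y^L_{i,b})$, where $r_L=0$.

## B Preliminary Results

Throughout, $C$ denotes positive constants independent of $l,L,N$, and $\tau=q-\sigma_b^2>0$.

### B.1 Gradient back-propagation

For $w=W^l_{ij\beta}$, the chain rule gives $\partial\mathcal L/\partial w=\sum_ag^l_{i,a}z^{l-1}_{j,a+\beta}$. Taking second moments under Approximation 2 gives

$$
R^l=D^l\circ\Pi R^{l+1},\qquad D^l_{ab}=\sigma_w^2\mathbb E[\phi'(y^l_{i,a})\phi'(y^l_{i,b})],\tag{4}
$$

$$
M_l\,\mathbb E[S_w]=\langle R^l,\Phi^w\rangle,\qquad \Phi^w_{ab}=\sigma_w^2\mathbb E[z^{l-1}_{j,a+\beta}z^{l-1}_{j,b+\beta}].\tag{5}
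$$

### B.2 The correlation function

The following facts are not needed for Theorem 1(a). Expanding $\phi$ in Hermite polynomials gives (Daniely et al., 2016)

$$
f(c)=\sum_{n\ge0}\theta_nc^n\ \text{ with }\theta_n\ge0,\qquad f'(c)=\sigma_w^2\mathbb E[\phi'(U)\phi'(V)].
$$

We have $f(1)=1$, and $\theta_n>0$ for some $n\ge2$ because $\phi$ is not affine. So $f$ is increasing and convex on $[0,1]$, $f'$ is continuous on $[-1,1]$, and $|f'|<\chi$ on $(-1,1)$. When all variances equal $q$, (2) and (4) give

$$
c^{l+1}=\Pi f(c^l),\qquad D^l=f'(c^l).\tag{6}
$$

## C Proofs for Section 2.2: SBP for FFNN/CNN

### C.1 The ordered phase

The following lemma rests on the classical tail-sum bound behind the log-moment criterion for random geometric series (see Vervaat, 1979).

**Appendix Lemma 1 (Counting).** *Let $\chi<1$ and $H<\infty$. To each weight $w$ in a layer $1<l<L$, attach a variable $X_w$ with the law of $X$. Let $T\ge0$ be any random variable, and call $w$ low if $X_w\le\chi^{l-1}T$. Whatever the dependence between these variables, the expected fraction of weights of the NN that are low is at most*

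$$
\frac\Lambda L\cdot\frac{\mathbb E[\log^+T]+H}{4\kappa}.
$$

*Proof.* If $w$ is low, then $\log T+\log(1/X_w)\ge8\kappa(l-1)$. Hence

$$
\mathbb P(w\text{ is low})\le\mathbb P\big(\log^+T\ge4\kappa(l-1)\big)+\mathbb P\big(\log^+(1/X)\ge4\kappa(l-1)\big).
$$

Each layer holds at most a fraction $\Lambda/L$ of the weights. Sum over $l\ge2$, using $\sum_{n\ge1}\mathbb P(Y\ge n)\le\mathbb E[Y]$ for $Y\ge0$. ∎

**Proof of Theorem 1(a).**

*The scores.* Under Approximation 3, $y^l_{i,a}$ does not depend on $a$. By (2) at $l=1$, neither does $z^0_{j,a}$. Thus $D^l_{ab}=\chi$, and (4) gives $r_l=\chi^{L-l}r_L$. By (2) and (5), the expected scores in layer $l$ sum to $\tau r_l$, and for $l\ge2$ each equals $m_l=\tau r_l/M_l$. So $m_2/m_L\le\Lambda\chi^{L-2}\to0$, and the NN is ill-conditioned.

For $l<L$, the score is a product of four independent factors,

$$
S_w=w^2\,\Big(\sum_au^l_{i,a}\Big)^2\,\phi'(y^l_i)^2\,(z^{l-1}_j)^2.\tag{7}
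$$

(Pham et al., 2026, use such a factorization to study limits of pruning masks.) The first two factors are squares of centred Gaussian variables. Hence $X_w=S_w/m_l$ has the law of $X$ for $1<l<L$.

*The first layer.* Let $S_*$ be the largest score in layer 1, and put $T=\zeta_+N^2S_*/(\tau r_1)$. The inputs are bounded, so (7) gives $\mathbb E[S_w^\Lambda]\le C(r_1/N^2)^\Lambda$ in layer 1. Bounding a maximum by a sum, we get $\mathbb E[T^\Lambda]\le C_0N^2$ for a constant $C_0$. If every $M_l$ equals $N^2$, we can take $\Lambda=C_0=1$, since $\mathbb E[S_*]\le\tau r_1$. By Jensen's inequality,

$$
\Lambda\,\mathbb E[\log^+T]\le\log\big(1+\mathbb E[T^\Lambda]\big)\le\log\big((1+C_0)N^2\big).\tag{8}
$$

*The count.* Removing all weights with $S_w\le S_*$ empties layer 1, so $s_{cr}$ is at most the fraction of such weights. For $1<l<L$, any such weight is low, because $X_w\le S_*/m_l\le\chi^{l-1}T$. Counting layers 1 and $L$ in full, the lemma gives

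$$
\mathbb E[s_{cr}]\le\frac\Lambda L\left(2+\frac{\mathbb E[\log^+T]+H}{4\kappa}\right).
$$

By (8), the first inequality in (3) holds with $K=(1+C_0)e^{\Lambda H+4\kappa(2\Lambda-1)}$. The second follows from

$$
\tfrac14\log(KN^2)-\log(\kappa LN^2)=\log\frac{K^{1/4}}{\kappa LN^{3/2}}\le\frac{K^{1/4}}{\kappa LN^{3/2}}.\qquad\blacksquare
$$

### C.2 The Edge of Chaos

With one site, (4) reads $R^l=R^{l+1}$, and Theorem 1(b) follows at once from (5). This is the argument of Hayou et al. (2021). The rest of this subsection handles the cross terms that arise with several sites. Related terms have been studied through the convergence rate of the correlations (Hayou et al., 2019; Xiao et al., 2020). We need only their convergence.

**Appendix Lemma 2 (Correlations).** *If $\chi\le1$ and $c^{l+1}=\Pi f(c^l)+o(1)$, then $c^l_{ab}\to1$ for all $a,b$.*

*Proof.* Let $\xi=\limsup_l\max_{a,b}(1-c^l_{ab})$. Then $\xi\le\max_{0\le t\le\xi}(1-f(1-t))$. Since $1-f(1-t)<t$ for $t>0$, this forces $\xi=0$. ∎

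**Proof of Theorem 1(b).** Scale the loss so that $\operatorname{tr}R^L=1$. Since $D^l_{aa}=1$, every $R^l$ has trace 1. Being positive semidefinite, it satisfies $\sum_{a,b}|R^l_{ab}|\le p$.

Let $\mu_l=M_lm_l$. The matrices $\Phi^w$ in (5) are bounded, their diagonal entries exceed some $\delta>0$, and all their entries tend to $\tau$ as $l\to\infty$. Hence $\mu_l\le C$, and

$$
\mu_l=\tau r_l+o(1)\quad\text{as }l\to\infty,\text{ uniformly in }L\ge l.\tag{9}
$$

It remains to bound $\mu_l$ from below.

*Fixed layers.* Put $\Delta^l=1-c^l$. For large $l$ we have $c^l\ge0$, so $D^l\ge0$, and convexity of $f$ gives

$$
\Delta^{l+1}\ge\Pi(D^l\circ\Delta^l).\tag{10}
$$

By (4) and self-adjointness of $\Pi$,

$$
\langle|R^l|,\Delta^l\rangle\le\langle|R^{l+1}|,\Delta^{l+1}\rangle\le\dots\le\langle|R^L|,\Delta^L\rangle\xrightarrow[L\to\infty]{}0.
$$

For a generic batch, $\Delta^l_{ab}>0$ when $a\ne b$ and $l$ is large. So the off-diagonal entries of $R^l$ tend to 0 for each large fixed $l$, and then by (4) for every fixed $l$. Thus

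$$
\liminf_{L\to\infty}\mu_l\ge\delta\quad\text{for every fixed }l.\tag{11}
$$

*Deep layers.* Iterating (4) expresses $r_l$ as an average, over sequences of shifts $(\beta_h)$, of

$$
\sum_{a,b}R^L_{ab}\prod_{h=l}^{L-1}D^h_{a+\beta_h,b+\beta_h}.\tag{12}
$$

Fix the shifts. Each factor lies in $[1-\eta_l,1]$, where $\eta_l\to0$. Take $l$ large enough that $\eta_l\le1$, and let $s_{ab}=\sum_h(1-D^h_{a+\beta_h,b+\beta_h})$. Since $e^{-t}(1-t^2)\le1-t\le e^{-t}$ on $[0,1]$, the product in (12) differs from $e^{-s_{ab}}$ by at most $\eta_ls_{ab}e^{-s_{ab}}\le\eta_l$.

The matrix $(e^{-s_{ab}/2})$ has unit diagonal, and is a positive multiple of the entrywise exponential of a positive semidefinite matrix. By Schur's product theorem, it is the Gram matrix of unit vectors $\omega_a\in\mathbb R^p$. For $g\in\mathbb R^p$ and $G=\sum_ag_a\omega_a\omega_a^\top$,

$$
\sum_{a,b}g_ag_be^{-s_{ab}}=\operatorname{tr}(G^2)\ge\frac{(\operatorname{tr}G)^2}{p}=\frac1p\Big(\sum_ag_a\Big)^2.
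$$

This is the inequality of Vybíral (2020), with the trace proof of Khare (2021). Taking $g=g^L_i$ and then expectations, we obtain

$$
r_l\ge r_L/p-p\eta_l.\tag{13}
$$

*Conclusion.* Under (NC), (9) and (13) give an $l_0$ such that $\mu_l\ge\tau\rho/(2p)$ for $l_0\le l\le L$. The layers $l<l_0$ are covered by (11), except at finitely many depths, where $m_l>0$ suffices. So the NN is well-conditioned.

If (NC) fails, (9) gives $\liminf_L\mu_L=0$. By (11), $m_1/m_L$ is then unbounded. ∎

## D Proof for Section 2.3: Removing the Degeneracy Approximation

**Proof of Proposition 1.** Write $\varepsilon_l$ for any quantity that is exponentially small in $l$, uniformly in $L$ and $N$. Scale the loss so that $\operatorname{tr}R^L=1$.

If $U\sim\mathcal N(0,q)$ and $\|U-V\|_2\le t\le1$, then

$$
\|\phi(U)-\phi(V)\|_2+\|\phi'(U)-\phi'(V)\|_2\le Ct^{1/3}.\tag{14}
$$

Indeed, $U$ and $V$ lie in the same piece of $\phi'$ unless $U$ is within $t^{2/3}$ of a break point or $|U-V|>t^{2/3}$. These events have probability at most $Ct^{2/3}$.

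Rescaling each $y^l_{i,a}$ to variance $q$ and applying (14), we see that both identities in (6) hold up to $\varepsilon_l$.

**Case 1: Ordered phase.** We have $\max(1-c^{l+1})\le\chi\max(1-c^l)+\varepsilon_l$. Hence $c^l=1+\varepsilon_l$, and (14) gives $D^l=\chi+\varepsilon_l$. By (4),

$$
\operatorname{tr}R^l\le C\chi^{L-l},\qquad r_l=\chi r_{l+1}+\varepsilon_l\chi^{L-l}.
$$

So $\chi^{l-L}r_l=r_L+\varepsilon_l\ge\rho/2$ for $l_0\le l\le L$, where $l_0\ge2$ is a large constant.

In layer 1 we have $S_w\le Cw^2|u^1_i|^2$. This gives $m_1\le C\chi^L/N^2$, and also $\mathbb E[T^\Lambda]\le CN^2$ for $T=N^2\chi^{-L}S_*$. Since $M_Lm_L=\tau r_L+\varepsilon_L$, the NN is ill-conditioned.

For $l_0\le l<L$, define $\hat S_w$ by (7), using the pre-activations at one fixed site rescaled to variance $q$. Then $\hat S_w=\hat m_lX_w$, where $X_w$ has the law of $X$ and

$$
\hat m_l=\tau\chi r_{l+1}/M_l\ge\chi^{L-l}/(CN^2).
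$$

Let $Y_w=(S_w^{1/2}-\hat S_w^{1/2})^2/\hat m_l$. Cauchy–Schwarz over the sites, independence and (14) give

$$
\mathbb E[Y_w]\le\varepsilon_l\,\mathbb E[w^2]\,\mathbb E[|u^l_i|^2]/\hat m_l\le Ce^{-2\gamma'l}
$$

for some $\gamma'>0$. By Markov's inequality,

$$
\mathbb P(S_w<\hat S_w/4)\le\mathbb P(X_w<4Y_w)\le\mathbb P(X\le e^{-\gamma'l})+4Ce^{-\gamma'l}.
$$

The right side is summable in $l$ when $H<\infty$. So the weights with $S_w<\hat S_w/4$, together with layer $L$ and the layers below $l_0$, form an expected fraction at most $C/L$.

Every other weight with $S_w\le S_*$ satisfies $X_w\le\chi^{l-1}CT$. Appendix Lemma 1 and the estimate (8), applied to $CT$, now give (3) with a larger $K$.

**Case 2: EOC.** We follow Appendix C.2. Appendix Lemma 2 still applies. Since $D^l_{aa}=1+\varepsilon_l>0$, the traces of the $R^l$ stay between two positive constants. Normalizing each $D^h$ to have unit diagonal changes the product in (12) by a factor $1+\varepsilon_l$. So (9) holds, and (13) holds up to $o(1)$.

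For the fixed layers, use $\Delta^l_{ab}=(Q^l_{aa}Q^l_{bb})^{1/2}(1-c^l_{ab})$. Let $F_{ab}(t)=\sigma_b^2+\sigma_w^2\mathbb E[\phi(U)\phi(V)]$, where $(U,V)$ is centred Gaussian with variances $Q^l_{aa},Q^l_{bb}$ and correlation $t$. Gaussian integration by parts and (14) give

$$
F'_{ab}(t)=(Q^l_{aa}Q^l_{bb})^{1/2}\,\sigma_w^2\mathbb E[\phi'(U)\phi'(V)]=(Q^l_{aa}Q^l_{bb})^{1/2}\big(f'(t)+\varepsilon_l\big).
$$

Since $f'$ increases on $[0,1]$ and $D^l_{ab}\to1$, for large $l$ we obtain

$$
F_{ab}(1)-F_{ab}(c^l_{ab})\ge(1+\varepsilon_l)D^l_{ab}\Delta^l_{ab}.
$$

Now apply $\Pi$. We have $\Pi F(c^l)=Q^{l+1}$, and $(\Pi F(1))_{ab}\le(Q^{l+1}_{aa}Q^{l+1}_{bb})^{1/2}$ by Cauchy–Schwarz. So (10) holds up to a factor $1+\varepsilon_l$. Over large $l$, the product of these factors converges to a positive limit. Hence (11) follows with a different $\delta>0$, and the proof ends as before. ∎
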